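# Limits of Focusing on Important Samples in Adversarial Training with Free Logits and Pairwise Conflicts

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far importance-aware adversarial training can go on a simple problem. Kanai et al. proved that the one-vs-the-rest loss (OVR) asymptotically doubles the logit margin of one sample with free logits. They proposed SOVR, which applies OVR with weight λ to the M% of samples with the lowest margins. We add an exact attacker to their problem and assume that no input is reachable from more than two classes.

We prove that, asymptotically and on average over time, gradient descent with bounded weights that favor misclassified samples cannot keep a fixed positive margin on any sample outside a set determined by the data. In the limit of saturated logits, plain adversarial training already makes that whole set robust. In the same limit, we find the exact largest number of robust samples when misclassified samples may be discounted by a factor λ < 1. SOVR with a suitable M attains this number at a local minimum.

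Finally, we construct datasets with a sharp threshold in λ. On one with ten classes, plain training, OVR, GAIRAT and MAIL leave almost all margins at zero, while every local minimum of SOVR with its published hyperparameters is nearly optimal. All results concern training samples.

## 1. Introduction

Adversarial training (AT) fits a classifier to the worst perturbation of each data point (Madry et al., 2018). Some points are much harder to fit than others, so importance-aware methods such as GAIRAT (Zhang et al., 2021) and MAIL (Liu et al., 2021) give them larger weights. The resulting gains tend to disappear under strong attacks (Kanai et al., 2023; Scodeller et al., 2026).

Kanai et al. (2023) studied this failure through histograms of logit margins. AT produces one peak of easy samples and another near zero, and reweighting only pulls the easy samples toward zero. Their remedy, SOVR, switches the low-margin samples to OVR. Its justification is a theorem about one freely moving logit vector, whose margin grows twice as large under OVR as under weighted cross-entropy.

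In that theorem, no other sample resists the growth of the margin. The theorem is also insensitive to the weight λ of OVR, although their main experiments use λ between 0.2 and 0.6. This leaves a question: *when samples compete for the same logits, how many of them can switching or weighting make robust?*

We answer it under the same idealization of free logits, with an exact attack and at most two classes reaching any input. A sample is *robust* if its worst-case logit margin is strictly positive.

First, we prove a lower bound (Theorem 3.4). The data determine a set E of easy samples. Consider gradient descent with vanishing steps and any adaptive mixture of cross-entropy and OVR, with weights bounded above and below. If misclassified samples weigh at least as much as robust ones, then a sample outside E exceeds a fixed positive margin for only a vanishing fraction of the time.

The other results concern the limit in which unopposed logits have saturated. There, AT makes exactly E robust and OVR exactly doubles every margin, including the zero and negative ones. Weights that decrease with the margin contract every margin toward zero (Theorem 3.7).

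Second, we determine what discounting misclassified samples by λ < 1 can achieve. For every dataset in our model, we give the largest number of robust samples at a stationary point. SOVR with a suitable M attains it (Theorem 4.3).

Third, we construct datasets whose best robust accuracy is about ρ < 1/2 and on which ρ/(1−ρ) is a sharp threshold for λ (Theorem 6.1). Above it, almost no sample is robust. Just below it, every local minimum of SOVR with a suitable M is nearly optimal. On these datasets SOVR divides AT's number of non-robust samples by a factor approaching two, and no method can exceed two in our model. The gain requires giving important samples *less* weight.

## 2. Preliminaries

### 2.1 Adversarial Training

Let $V=\{1,\dots,N\}$ index samples with labels $y_n\in\{1,\dots,K\}$. Sample $n$ has a perturbation set, such as an $L_\infty$ ball of radius $\varepsilon$. For logits $\boldsymbol z\in\mathbb R^K$, the two losses are

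$$
\ell_{\rm CE}(\boldsymbol z,y)=-z_y+\log\sum_k e^{z_k},\qquad
\ell_{\rm OVR}(\boldsymbol z,y)=-z_y+\sum_k\log(1+e^{z_k}).
$$

As in SOVR, the *adversarial example* of a sample maximizes $\ell_{\rm CE}$ over its perturbation set. The *margin* $\mu_n$ is the minimum of $z_{y_n}-\max_{k\ne y_n}z_k$ over that set. Sample $n$ is robust if $\mu_n>0$, so a tie counts as a failure. We write $\sigma(u)=1/(1+e^{-u})$ and $u_\pm=\max(\pm u,0)$.

### 2.2 Importance-aware Adversarial Training

The methods that we study apply $a_n\ell_{\rm CE}+b_n\ell_{\rm OVR}$ to the adversarial example of sample $n$. The coefficients $a_n,b_n\ge0$ may depend on the model, but they are held constant in differentiation. We call $w_n=a_n+b_n$ the *weight* of the sample.

**Definition 2.1.** For $0<\lambda\le1$, weights are *$\lambda$-focused* if $w_{n'}\ge\lambda w_n$ whenever $n$ is robust and the adversarial example of $n'$ has a negative logit margin.

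AT and OVR have constant weights, so they are 1-focused. GAIRAT is 1-focused because a sample that the attack never flips receives its smallest weight. MAIL is 1-focused because its weight decreases with the probabilistic margin, which has the same sign as the logit margin.

SOVR uses $(a_n,b_n)=(0,\lambda)$ for the $M\%$ of adversarial examples with the lowest logit margins and $(1,0)$ for the rest. It is therefore $\min(\lambda,1)$-focused.

With uniformly drawn minibatches, these statements hold for the expected weights. To see this, exchange $n$ and $n'$ in each batch that contains only one of them.

## 3. Evaluation of Importance-aware Methods via Conflicts

We first add the attacker to the problem of free logits. Next, we bound what gradient descent can achieve. We then compute the margins at stationary points. All proofs are in Appendix A.

### 3.1 A Simple Problem with an Attacker

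Put two reachable inputs in the same *cell* if the same samples reach them. Let $B_n$ be the finite set of cells that sample $n$ reaches, and let $Y(e)$ be the set of labels of the samples that reach cell $e$.

**Assumption 3.1.** Each cell $e$ has its own free logit vector $\boldsymbol z(e)$, and $|Y(e)|\le2$.

This assumption is in force throughout. Its second part is automatic for $K=2$. A cell is *shared* if $|Y(e)|=2$ and *private* otherwise.

Following Bhagoji et al. (2021), the *conflict graph* joins $n\sim n'$ if the two samples have different labels and reach a common cell. Then

$$
\mu_n+\mu_{n'}\le0\quad\text{whenever } n\sim n'. \tag{1}
$$

The largest number of samples that any classifier labels correctly on their entire perturbation sets is the independence number $\alpha$ of this graph. Let $\Gamma(U)$ be the set of samples with a neighbor in $U$.

**Definition 3.2.** The *easy set* $E$ is an inclusion-minimal maximizer of $|U|-|\Gamma(U)|$ over $U\subseteq V$.

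In graph theory this set is known as $\ker(G)$ (Levit & Mandrescu, 2011). We need the following standard properties.

**Lemma 3.3.** *The set $E$ is unique and independent. There is an injection $n\mapsto n^*$ from $V\setminus E$ to $V\setminus\Gamma(E)$ with $n^*\sim n$.*

### 3.2 Lower Bound for Gradient Descent

At step $t$, the attacker chooses a cell $e_n^t\in B_n$ that maximizes cross-entropy. The method then chooses its coefficients and updates

$$
\boldsymbol z^{t+1}=\boldsymbol z^t-\eta_t\nabla_{\boldsymbol z}\sum_n\big(a_n^t\ell_{\rm CE}+b_n^t\ell_{\rm OVR}\big)\big(\boldsymbol z^t(e_n^t),y_n\big). \tag{2}
$$

The coefficients may be random and may depend on the whole history.

**Theorem 3.4.** *Start (2) from any finite logits, with $\eta_t>0$, $\eta_t\to0$ and $\sum_t\eta_t=\infty$. Suppose that the weights are at most a constant $\overline w$. Suppose also that their conditional means, given the past and the attack, are 1-focused and at least a constant $\underline w>0$. Then for every $n\notin E$ and $\kappa>0$,*

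$$
\lim_{T\to\infty}\frac{\sum_{t\le T}\eta_t\Pr(\mu_n^t\ge\kappa)}{\sum_{t\le T}\eta_t}=0 .
$$

The theorem covers minibatch AT, OVR, GAIRAT, MAIL, and SOVR with $\lambda\ge1$. The method need not minimize a fixed objective or converge. If the margins do converge, then almost surely no sample outside $E$ has a positive limit.

### 3.3 Histograms of Logit Margins

In general, (2) has no finite fixed point, because unopposed logits keep moving. To discuss stationary points, we put those logits at their limits.

**Assumption 3.5 (saturated logits).** In a private cell, the logit of its label is $+\infty$ and the others are $-\infty$. In a shared cell with labels $k$ and $l$, the other logits are $-\infty$, and $z_k=-z_l$ is finite.

The condition $z_k=-z_l$ does not restrict margins or cross-entropy. Among all common shifts of the two logits, it is the one that minimizes OVR for both labels. Steps 1 and 2 of Appendix A.2 show that the updates of $z_k-z_l$ in (2) take the saturated form on average over time. **All remaining results use Assumption 3.5.**

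Each shared cell now has one variable, $u_{e,k}=z_k-z_l=-u_{e,l}$. The margin $\mu_n$ is the minimum of $u_{e,y_n}$ over the shared cells of $n$. An isolated sample has $\mu_n=+\infty$ and zero loss. The objective for fixed coefficients is

$$
F_{a,b}(\boldsymbol u)=\sum_n\big[a_n\phi(\mu_n)+2b_n\phi(\mu_n/2)\big],\qquad \phi(\mu)=\log(1+e^{-\mu}),
$$

which is convex in $\boldsymbol u$.

A point is *stationary* for a method if it minimizes $F_{a,b}$ for the coefficients that the method assigns at that point. We require $w_n>0$, and we allow coefficients to be averaged over minibatches and over ties in the ranking. The *force* of sample $n$ is the absolute slope of its loss:

$$
g_n=a_n\sigma(-\mu_n)+b_n\sigma(-\mu_n/2). \tag{3}
$$

It is below, equal to, or above $w_n/2$ when $\mu_n$ is positive, zero, or negative, respectively.

**Lemma 3.6.** *If all weights are positive, then $F_{a,b}$ has a minimizer, and all minimizers have the same margins. On the non-isolated samples, these margins are characterized by (1) and the existence of a flow $f_{nn'}=f_{n'n}\ge0$ such that*

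$$
\sum_{n'}f_{nn'}=g_n,\qquad f_{nn'}>0\ \Rightarrow\ n\sim n'\text{ and }\mu_{n'}=-\mu_n. \tag{4}
$$

Let $\mu^{\rm AT}$ denote the stationary margins of AT.

**Theorem 3.7.**

1. *The margin $\mu_n^{\rm AT}$ is positive on $E$, negative on $\Gamma(E)$, and zero elsewhere.*
2. *The stationary margins of OVR, with any constant weight, are $2\mu_n^{\rm AT}$.*
3. *Suppose that cross-entropy has weights proportional to $\omega(\mu_n)$, where $\omega$ is positive and nonincreasing. At every stationary point, each non-isolated sample satisfies*

$$
\mu_n+\log\frac{\omega(-\mu_n)}{\omega(\mu_n)}=\mu_n^{\rm AT}.
$$

By part 1, AT already attains the bound of Theorem 3.4, and its histogram has an atom at zero of size $N-|E|-|\Gamma(E)|$. By part 2, the factor two of Kanai et al. becomes exact but moves no sample out of this atom. Part 3 includes MAIL. It shows that reweighting preserves every sign and gives $|\mu_n|\le|\mu_n^{\rm AT}|$, which agrees qualitatively with the contraction that they observed.

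## 4. Switching with a Small Weight

Section 3 leaves one possibility for SOVR, namely $\lambda<1$. In this section we determine how much that possibility can give.

### 4.1 Objective Function of SOVR

Order the margins as $\mu_{(1)}\ge\dots\ge\mu_{(N)}$. Let $q_r$ be the probability that the sample of rank $r$ is switched to OVR, given that it is in the batch. For a full batch, $q_r$ is one on the last $M\%$ of ranks and zero elsewhere. The expected objective is

$$
\mathcal L_{\rm SOVR}(\boldsymbol u)=\frac1N\sum_r\big[(1-q_r)\phi(\mu_{(r)})+2\lambda q_r\phi(\mu_{(r)}/2)\big]. \tag{5}
$$

Rank $r$ has weight $w_{(r)}=1-(1-\lambda)q_r$.

**Lemma 4.1.** *Every local minimum of (5) is a stationary point of SOVR.*

### 4.2 The Largest Attainable Number of Robust Samples

The next definition is a weighted, strict version of the crowns used for vertex cover (Chor et al., 2004).

**Definition 4.2.** An independent set $I$ is a *$\lambda$-crown* if $|\Gamma(T)\cap I|>\lambda|T|$ for every nonempty $T\subseteq\Gamma(I)$. Let $\mathrm{cr}_\lambda$ be the largest size of a $\lambda$-crown.

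**Theorem 4.3.** *Let $0<\lambda\le1$.*

1. *At every stationary point with $\lambda$-focused weights, the robust samples form a $\lambda$-crown.*
2. *Every inclusion-maximal $\lambda$-crown $I$ is the robust set of a local minimum of full-batch SOVR with weight $\lambda$ and $M=100|\Gamma(I)|/N$.*
3. *We have $\mathrm{cr}_1=|E|$ and $N-\mathrm{cr}_\lambda\le(1+\lambda)(N-\alpha)$.*

Thus $\mathrm{cr}_\lambda$ is the exact optimum over the stationary points of all $\lambda$-focused methods. A more elaborate weighting rule cannot improve on the best local minimum of the two-level switch with a tuned $M$.

With $\lambda=1$, part 3 says that no classifier has fewer than half as many non-robust samples as AT. Section 6 shows that the constant $1+\lambda$ is sharp for every $\lambda$.

Discounting can also do harm. Take three identical inputs with labels 1, 1 and 2, and let $\lambda<1/2$. The minority sample alone is a maximal $\lambda$-crown, so part 2 gives a local minimum that is worse than AT.

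## 5. Related Work

The closest work is Kanai et al. (2023), whose theorem on margin trajectories treats one sample without an attacker. Scodeller et al. (2026) found experimentally that the gains of reweighting rarely extend beyond the training attack. Theorem 3.4 identifies an obstruction that remains when the attack is exact. Hu et al. (2023) use a rank-based loss to discard outliers in adversarial training, so discounting hard samples is an existing idea.

Bhagoji et al. (2021) expressed the least adversarial cross-entropy for two classes as a convex program on the conflict graph and described its level structure. Lemma 3.6 adapts their program and its dual. Dai et al. (2023) and García Trillos & García Trillos (2025) study multiclass lower bounds for fixed losses.

For two classes, Frank & Niles-Weed (2024) showed that one underlying function yields minimizers for all margin losses. Parts 1 and 2 of Theorem 3.7 are finite multiclass counterparts of this fact. A similar invariance is classical in combinatorial optimization (Fujishige, 1980). Meunier et al. (2022), Frank & Niles-Weed (2023) and Frank (2024) explain how ties make convex binary losses adversarially inconsistent and which nonconvex losses avoid this.

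These theoretical results concern global minimizers, or minimizing sequences, of a fixed loss. Theorem 3.4 instead covers multiclass training with history-dependent weights. Theorems 4.3 and 6.1 quantify the discount that is needed, and Theorem 6.1 controls all local minima of a rank-based objective. The case $\lambda=1$ of the inequality in Theorem 4.3 reflects the familiar factor two of the vertex cover relaxation (Nemhauser & Trotter, 1975).

## 6. An Example with a Sharp Threshold

### 6.1 Setup

Fix $K\ge3$ and $1/K<\rho<1/2$. Each class has $N/K$ samples, of which a fraction $\rho$ are *clear* and the rest are *ambiguous*, up to rounding. Let $C$ and $A$ be the sets of clear and ambiguous samples.

A pair is *eligible* if its labels differ and at least one member is ambiguous. Join each eligible pair independently with probability $c/N$, and condition on the absence of triangles.

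We realize this graph with $L_\infty$ balls of radius $\varepsilon=8/255$ in $[0,1]^N$. Coordinate $m$ of input $n$ is $0$ if $m=n$, $1.5\varepsilon$ if $m\sim n$, and $3\varepsilon$ otherwise. Adjacent inputs are at distance $1.5\varepsilon$, and all other pairs are at distance $3\varepsilon$. Two balls therefore meet exactly when their samples are adjacent. No three balls meet, so Assumption 3.1 holds.

### 6.2 Results

**Theorem 6.1.** *Fix $K$ and $\rho$ as above. Also fix $1/(K-1)<\lambda\le1$, $R>1$, $0\le\kappa<\log R$ and $\delta>0$. For every sufficiently large $c$, the following hold with probability tending to one as $N\to\infty$.*

1. *$|\alpha/N-\rho|\le\delta$.*
2. *$|E|\le\delta N$. At every stationary point with 1-focused weights, all but $\delta N$ margins are zero. Breaking ties by any fixed order of the labels gives robust accuracy at most $1/K+\delta$.*
3. *If $\lambda>\rho/(1-\rho)$, then $\mathrm{cr}_\lambda\le\delta N$.*
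4. *Suppose that the rank weights of SOVR satisfy*

$$
\sum_{r\le\rho N}w_{(r)}\ \ge\ R\sum_{r>\rho N}w_{(r)}. \tag{6}
$$

*Then at every local minimum of (5), at least $(\rho-\delta)N$ margins exceed $\kappa$.*

#### 6.2.1 The Threshold

For a full batch with $m=M/100\le1-\rho$, the ratio of the sums in (6) tends to

$$
\frac{\rho}{1-\rho-(1-\lambda)m}. \tag{7}
$$

At $m=1-\rho$, this exceeds one exactly when $\lambda<\rho/(1-\rho)$. Parts 3 and 4 therefore meet at the same threshold.

Given $0<\lambda\le1$, take $\rho$ just below $\lambda/(1+\lambda)$ and $K>1/\rho$. Parts 1 and 3 make $(N-\mathrm{cr}_\lambda)/(N-\alpha)$ arbitrarily close to $1+\lambda$. Hence the constant in Theorem 4.3 cannot be improved.

#### 6.2.2 The Published Hyperparameters

Take $K=10$ and $\rho=0.49$. Use $(M,\lambda)=(40,0.4)$, which Kanai et al. chose for CIFAR10. Then (7) equals $0.49/0.27>1.78$.

The same bound holds for minibatches of size 128 with 51 switched samples. Let $X$ count the batch members among the top $\rho N$ ranks. As $N\to\infty$, its mean tends to $62.72$ and its variance is at most $32$. Exactly $(X-77)_+$ of these members are switched, and

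$$
\mathbb E(X-77)_+\le\frac{\operatorname{Var}X}{4(77-\mathbb EX)}<0.57 .
$$

Their expected weight thus exceeds $62.37$ out of a total of $97.4$, so (6) holds with $R=1.78$. Since $\log1.78>0.57$, we obtain Table 1.

**Table 1.** Proved limits as $N\to\infty$ and then $c\to\infty$, for $K=10$ and $\rho=0.49$.

| Method | Robust samples | Robust accuracy with ties broken by label order |
|---|---|---|
| AT, OVR, GAIRAT, MAIL, or SOVR with $\lambda\ge1$ (every stationary point) | 0% | at most 10% |
| SOVR with $(40,0.4)$ (every local minimum) | 49%, with margins above 0.57 | 49% |
| Best classifier | 49% | 49% |

As $\rho\to1/2$, the same hyperparameters divide AT's number of non-robust samples by a factor tending to two. By Theorem 4.3, this is the largest possible factor.

## 7. Conclusion

With free logits and pairwise conflicts, favoring important samples cannot enlarge the robust set of AT, even when margins are doubled. Discounting them by $\lambda$ permits at most $\mathrm{cr}_\lambda$ robust samples at a saturated stationary point, and a tuned SOVR attains this number.

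We have not proved that gradient descent on SOVR reaches a local minimum. Our results also do not cover generalization, inputs shared by three classes, or the different objectives of MART and MMA. On standard image datasets, conflicts in input space become significant only at large radii (Bhagoji et al., 2021). Whether the same mechanism explains SOVR's gains in networks of limited capacity remains open.

## Appendix A. Proofs

### A.1 Proof of Lemma 3.3

Write $D_\lambda(U)=|U|-\lambda|\Gamma(U)|$. The set $E'=E\setminus\Gamma(E)$ satisfies $\Gamma(E')\subseteq\Gamma(E)\setminus E$, so $D_1(E')\ge D_1(E)$. Minimality gives $E'=E$, and hence $E$ is independent.

For $U\subseteq V\setminus E$, the inequality $D_1(E\cup U)\le D_1(E)$ reads

$$
|U|\le|\Gamma(U)\setminus\Gamma(E)|. \tag{8}
$$

This is the condition of Hall's marriage theorem, which gives the injection.

We next record a fact that is used again in Appendix A.5.

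**Fact.** *If $I$ is independent and $D_\lambda(U)<D_\lambda(I)$ for all $U\subsetneq I$, then $I$ is a $\lambda$-crown.*

Indeed, for nonempty $T\subseteq\Gamma(I)$, the set $U=I\setminus\Gamma(T)$ is a proper subset of $I$ with $\Gamma(U)\subseteq\Gamma(I)\setminus T$. Therefore

$$
D_\lambda(I)>D_\lambda(U)\ge D_\lambda(I)-|\Gamma(T)\cap I|+\lambda|T|.
$$

In particular, $E$ is a 1-crown. Let $I$ be any 1-crown and put $T=\Gamma(I)\setminus\Gamma(E)$. By (8), $|I\setminus E|\le|T|$. We also have $\Gamma(T)\cap I\subseteq I\setminus E$, so the crown inequality forces $T=\emptyset$. It follows that $I\subseteq E$. Thus $E$ contains every 1-crown, which proves uniqueness and $\mathrm{cr}_1=|E|$. ∎

### A.2 Proof of Theorem 3.4

Call a random sequence $X_t$ *negligible* if $\sum_{t\le T}\eta_t\mathbb E|X_t|=o(\sum_{t\le T}\eta_t)$. The sequence $\eta_t$ is negligible. By the Cauchy–Schwarz inequality, $X_t$ is negligible whenever $X_t^2$ is.

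Let $\Psi\ge0$ be a function of the logits with a Lipschitz gradient. Its *drift* is the inner product of $\nabla\Psi(\boldsymbol z^t)$ with the conditional mean of $(\boldsymbol z^{t+1}-\boldsymbol z^t)/\eta_t$. Every update has size $O(\eta_t)$, so the conditional mean change of $\Psi$ is $\eta_t$ times the drift, plus $O(\eta_t^2)$. Summing over $t$ gives the following principle.

> (∗) If the drift is at most $-X_t+X'_t$, where $X_t\ge0$ and $X'_t$ is negligible, then $X_t$ is negligible.

We apply (∗) three times. In drifts, $a_n$, $b_n$ and $w_n$ denote conditional means. We omit the index $t$. Let $p_k(e)$ be the softmax probabilities, and define

$$
\xi(e)=\sum_{j\notin Y(e)}p_j(e),\qquad s(e)=\sum_{k\in Y(e)}z_k(e),\qquad h(e)=1-\sum_{k\in Y(e)}\sigma(z_k(e)).
$$

Put $\xi=\max_n\xi(e_n)$.

**Step 1: absent labels have negligible probability.** A sample attacked at $e$ changes $s(e)$ at rate $\xi(e)$ per unit of cross-entropy weight, and at rate $h(e)$ per unit of OVR weight. When $s(e)\le0$, both rates are nonnegative. Since the updates are bounded, there is a constant $C_0\ge0$ such that $s(e)\ge-C_0$ at all times.

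Some label in $Y(e)$ therefore has logit at least $-C_0$. For $j\notin Y(e)$, this gives $p_j\le\sigma(z_j+C_0)\le e^{C_0}\sigma(z_j)$. The drift of $\Psi_1=\sum_e\sum_{j\notin Y(e)}\log(1+e^{z_j(e)})$ is

$$
-\sum_n\sum_{j\notin Y(e_n)}\sigma(z_j)\big(a_np_j+b_n\sigma(z_j)\big)
\le-\underline w\,e^{-2C_0}\sum_n\sum_{j\notin Y(e_n)}p_j^2,
$$

where each term is evaluated at $e_n$. By (∗), $\xi$ is negligible.

**Step 2: the updates have the saturated form.** In a shared cell with labels $k$ and $l$, we have $h=\sigma(-z_k)-\sigma(z_l)$. Thus $h$ has the sign of $-s$, and

$$
|h|\le\min(1,|s|)\le\frac{\sqrt2\,|s|}{\sqrt{1+s^2}}.
$$

The drift of $\Psi_2=\sum_{e\text{ shared}}\sqrt{1+s(e)^2}$ is therefore at most

$$
N\overline w\,\xi-\frac1{\sqrt2}\sum_{n:\,e_n\text{ shared}}b_nh(e_n)^2 .
$$

By (∗), $b_n|h(e_n)|\mathbf 1\{e_n\text{ shared}\}$ is negligible.

Suppose that $e_n$ is shared, with labels $k=y_n$ and $l$. Put $u_n=z_k(e_n)-z_l(e_n)$. Sample $n$ increases this difference at the mean rate

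$$
G_n=a_n(1-p_k+p_l)+b_n\big(\sigma(-z_k)+\sigma(z_l)\big)\ge0 .
$$

Let $\tilde g_n=a_n\sigma(-u_n)+b_n\sigma(-u_n/2)$. We have $p_k-p_l=(1-\xi(e_n))\tanh(u_n/2)$. Also, $\sigma(-u_n/2)$ lies between $\sigma(-z_k)$ and $\sigma(z_l)$. Hence

$$
|G_n-2\tilde g_n|\le a_n\xi+b_n|h(e_n)|.
$$

If $e_n$ is private, put $u_n=+\infty$ and $G_n=\tilde g_n=0$. With this convention, $G_n-2\tilde g_n$ is negligible.

**Step 3: each sample outside $E$ is opposed by its partner.** Put $v_n=\tanh(u_n/2)$. The attack maximizes cross-entropy, so

$$
\min_{e\in B_n}p_{y_n}(e)=(1-\xi(e_n))\frac{1+v_n}2\ge\frac{1+v_n}2-\xi. \tag{9}
$$

Applying (9) at a common cell of two adjacent samples gives

$$
v_n+v_{n'}\le4\xi\quad\text{for } n\sim n'. \tag{10}
$$

Let $\mathcal P$ consist of the pairs $(e,k)$ such that $e$ is shared, $k\in Y(e)$, and no member of $E$ with label $k$ reaches $e$. Writing $l$ for the other label of $e$, define

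$$
\Psi_3=\sum_{(e,k)\in\mathcal P}\psi\big(z_k(e)-z_l(e)\big),\qquad \psi(u)=2\log\cosh(u_+/2).
$$

Note that $\psi'(u)=(\tanh(u/2))_+$.

Consider a sample $n$ attacked at a shared cell. It contributes $G_n(v_n)_+$ to the drift if $(e_n,y_n)\in\mathcal P$, which requires $n\notin E$. It contributes $-G_n(v_n)_-$ if the pair with the other label is in $\mathcal P$, which is guaranteed when $n\notin\Gamma(E)$. By Lemma 3.3 and Step 2, the drift is at most a negligible term plus

$$
2\sum_{n\notin E}\Delta_n,\qquad \Delta_n=\tilde g_n(v_n)_+-\tilde g_{n^*}(v_{n^*})_- .
$$

Suppose first that $v_n>4\xi$. By (9), the true label has probability above $1/2$ on all of $B_n$, so $n$ is robust. By (10), $v_{n^*}\le4\xi-v_n<0$, so the adversarial example of $n^*$ has a negative margin. The weights are 1-focused, and thus $\tilde g_{n^*}\ge w_{n^*}/2\ge w_n/2$.

On the other hand, $\tanh(u/2)\le2\tanh(u/4)$ for $u\ge0$. This gives $\tilde g_n\le w_n\sigma(-u_n/2)\le w_n(1/2-v_n/4)$. Therefore

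$$
\Delta_n\le w_nv_n\Big(\frac12-\frac{v_n}4\Big)-\frac{w_n}2(v_n-4\xi)=-\frac{w_nv_n^2}4+2w_n\xi .
$$

If instead $v_n\le4\xi$, then $\Delta_n\le4\overline w\xi$ and $(v_n)_+^2\le4\xi$. In both cases,

$$
\Delta_n\le-\tfrac14\underline w\,(v_n)_+^2+5\overline w\,\xi .
$$

By (∗), $(v_n)_+^2$ is negligible for every $n\notin E$. Since $\mu_n\ge\kappa$ implies $v_n\ge\tanh(\kappa/2)$, the theorem follows. ∎

### A.3 Proof of Lemma 3.6

Ignore the isolated samples. Every margin vector satisfies (1). Conversely, let $\nu$ be any vector that satisfies (1). In each shared cell, pick one of its labels $k$. Set $u_{e,k}$ to the largest $\nu_n$ among the samples of label $k$ that reach $e$. These samples are adjacent to all samples of the other label that reach $e$. Hence the resulting margins are at least $\nu$ in every coordinate.

Each loss is strictly decreasing, so minimizing $F_{a,b}$ is equivalent to minimizing the sum of the losses over the polyhedron (1). A bound on this sum bounds every coordinate from below, and (1) then bounds every coordinate from above. A minimizer therefore exists. It is unique by strict convexity.

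The constraints are linear, so the Karush–Kuhn–Tucker conditions are necessary and sufficient. They are (4), with $f_{nn'}$ as the multipliers. ∎

### A.4 Proof of Lemma 4.1

Let $\boldsymbol u$ be a local minimum. Each ranking $\pi$ consistent with its margins assigns coefficients to the samples, and so defines a convex function $F_\pi$ of the form $F_{a,b}$. All these functions equal $N\mathcal L_{\rm SOVR}$ at $\boldsymbol u$. At every nearby point, $N\mathcal L_{\rm SOVR}$ equals one of them.

Thus $\boldsymbol u$ is a local minimum, and hence a global minimum, of the convex function $\max_\pi F_\pi$. It follows that zero lies in the convex hull of the subdifferentials $\partial F_\pi(\boldsymbol u)$. Therefore $\boldsymbol u$ minimizes a convex combination of the $F_\pi$. ∎

### A.5 Proof of Theorem 4.3

**Part 1.** We prove more generally that $P_\gamma=\{n:\mu_n>\gamma\}$ is a $\lambda$-crown for every $\gamma\ge0$. It is independent by (1). Every non-isolated sample has positive force, so (1) and (4) give

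$$
\Gamma(P_\gamma)=\{n:\mu_n<-\gamma\}. \tag{11}
$$

Take a nonempty $T\subseteq\Gamma(P_\gamma)$. All of its flow goes to $J=\Gamma(T)\cap P_\gamma$. Let $w^*$ be the largest weight in $J$. Every weight in $T$ is at least $\lambda w^*$, so

$$
\frac{\lambda w^*}2|T|<\sum_{n\in T}g_n\le\sum_{n\in J}g_n<\frac{w^*}2|J| .
$$

**Part 2.** Let $I$ be an inclusion-maximal $\lambda$-crown. Assign the coefficients $(0,\lambda)$ to $\Gamma(I)$ and $(1,0)$ to all other samples. Take a minimizer of $F_{a,b}$.

Let $T=\{n\in\Gamma(I):\mu_n\ge0\}$ and $J=\Gamma(T)\cap I$. Members of $J$ have nonpositive margins, so their forces are at least $1/2$. Their flow goes to $T$, where the forces are at most $\lambda/2$. Hence $|J|\le\lambda|T|$, and the crown inequality forces $T=\emptyset$.

All margins in $\Gamma(I)$ are therefore negative. By (4), all margins in $I$ are positive. The weights lie in $[\lambda,1]$, so $P_0$ is a $\lambda$-crown by part 1. Maximality gives $P_0=I$.

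By (11), $\Gamma(I)$ is exactly the set of samples with negative margins. It occupies the last $|\Gamma(I)|$ ranks throughout a neighborhood of the minimizer. In that neighborhood $N\mathcal L_{\rm SOVR}=F_{a,b}$, so the point is a local minimum.

**Part 3.** Appendix A.1 proves $\mathrm{cr}_1=|E|$. Let $I^*$ be a maximum independent set, and let $I$ be an inclusion-minimal maximizer of $D_\lambda$ among its subsets. By the Fact in Appendix A.1, $I$ is a $\lambda$-crown. Moreover,

$$
|I|\ge D_\lambda(I)\ge D_\lambda(I^*)\ge\alpha-\lambda(N-\alpha),
$$

which is the claimed inequality. ∎

### A.6 Proof of Theorem 3.7

The argument for the signs in part 2 of Appendix A.5 uses only the weights, and not their division between the two losses. With $\lambda=1$ and $I=E$, it proves part 1.

In parts 2 and 3, the force is $g_n=g(\mu_n)$ for a single positive, strictly decreasing function $g$. Up to a constant factor, this function is $\sigma(-\mu/2)$ in part 2 and $\omega(\mu)\sigma(-\mu)$ in part 3. Define

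$$
H(\mu)=\log\frac{g(-\mu)}{g(\mu)},\qquad \nu_n=H(\mu_n).
$$

The function $H$ is odd and strictly increasing. Hence $\nu$ satisfies (1), with equality on the same edges as $\mu$. Furthermore,

$$
\sigma(-\nu_n)=\frac{g(\mu_n)}{g(\mu_n)+g(-\mu_n)} .
$$

The denominator has the same value at both ends of every edge that carries flow. Dividing the flow on each such edge by this value gives (4) for AT at $\nu$. Lemma 3.6 then yields $\nu=\mu^{\rm AT}$.

Finally, $H(\mu)=\mu/2$ in part 2, and $H(\mu)=\mu+\log(\omega(-\mu)/\omega(\mu))$ in part 3. ∎

### A.7 Proof of Theorem 6.1

**A property of the random graph.** We use only the following property.

> (M) If no edge joins $U,U'\subseteq V$, then at most $2N^2/c$ eligible pairs have one member in $U$ and the other in $U'$.

Before conditioning, a union bound shows that (M) fails with probability at most $4^Ne^{-2N}\to0$. Harris's (1960) inequality states that decreasing events in a product space are positively correlated. The graph is therefore triangle-free with probability at least $(1-c^3/N^3)^{N^3/6}\to e^{-c^3/6}$. For fixed $c$, (M) thus holds with probability tending to one after conditioning as well.

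It now suffices to prove each claim, with $o(1)$ in place of $\delta$, along any sequence of these graphs that satisfies (M) and has $c,N\to\infty$. Arguing by contradiction, we may pass to subsequences. In particular, we assume that each set under discussion has a limiting density in the clear part and in the ambiguous part of each class.

**Part 1.** Let $I$ be independent. No edge joins $I$ to $V\setminus\Gamma(I)$, which contains $I$. Suppose that $I$ has positive density in the ambiguous part of class $k$. By (M), all but $o(N)$ members of $V\setminus\Gamma(I)$ lie in class $k$, so

$$
|I|\le N/K+o(N),\qquad |\Gamma(I)|\ge N(K-1)/K-o(N). \tag{12}
$$

Otherwise $|I\cap A|=o(N)$, and then $|I|\le\rho N+o(N)$. Since $C$ is independent and $\rho>1/K$, part 1 follows.

**The structure of crowns.** We claim that every $\lambda$-crown $I$ satisfies either $|I|=o(N)$ or

$$
|I\cap A|=o(N)\quad\text{and}\quad|A\setminus\Gamma(I)|=o(N). \tag{13}
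$$

A crown has $|I|\ge\lambda|\Gamma(I)|$. Since $\lambda>1/(K-1)$, this excludes (12), and so $|I\cap A|=o(N)$.

If $I$ has positive density in some class, then by (M), $\Gamma(I)$ contains all but $o(N)$ ambiguous samples of the other classes. If this happened for exactly one class, we would obtain $\rho\ge\lambda(1-\rho)(K-1)>1-\rho$, which is false. If it happens for no class, then $|I|=o(N)$. If it happens for at least two classes, then (13) holds. This proves the claim.

**Part 3.** Alternative (13) and $|I|\ge\lambda|\Gamma(I)|$ imply $\rho\ge\lambda(1-\rho)$. Thus $\lambda>\rho/(1-\rho)$ forces $\mathrm{cr}_\lambda=o(N)$.

**Part 2.** Part 3 with $\lambda=1$ gives $|E|=o(N)$. At a stationary point with 1-focused weights, $P_0$ is a 1-crown. Hence $|\Gamma(P_0)|\le|P_0|=o(N)$, and (11) shows that all other margins are zero.

Let $k$ be the first label in the tie-breaking order. Two adjacent samples with zero margins have tied logits in their common cell. So a zero-margin sample outside class $k$ can be robustly correct only if it has no zero-margin neighbor in class $k$. The ambiguous zero-margin samples of class $k$ have positive density. By (M), only $o(N)$ samples outside class $k$ avoid them. The robust accuracy is therefore at most $1/K+o(1)$.

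**Part 4.** Let $W_1$ and $W_2$ be the two sums in (6), so that $W_1\ge RW_2$ and $W_2\ge\lambda N/2$. Take a local minimum. By Lemma 4.1, it is stationary with weights in $[\lambda,1]$.

*Step 1: for fixed $\gamma\ge0$, either $|P_\gamma|=o(N)$ or $|P_\gamma|=\rho N+o(N)$.* By Appendix A.5, $P_\gamma$ is a $\lambda$-crown. Suppose that it satisfies (13). Each member of $C\setminus P_\gamma$ has force at least $\lambda\sigma(-\gamma)$. Its flow goes to ambiguous samples with margins at least $-\gamma$. By (11) and (13), there are only $o(N)$ such samples, each with force at most one. Hence $|C\setminus P_\gamma|=o(N)$, and $|P_\gamma|=\rho N+o(N)$.

*Step 2: $|P_0|=\rho N+o(N)$.* Suppose instead that $|P_0|=o(N)$. Then $|\Gamma(P_0)|\le|P_0|/\lambda=o(N)$, so $Z=\{n:\mu_n=0\}$ has size $N-o(N)$.

For each $n\in C\cap Z$, increase $u_{e,y_n}$ by $\zeta>0$ in all its shared cells. This is well defined because no cell is reached by two clear samples. The margins in $C\cap Z$ become $\zeta$, and those in $Z\setminus C$ lie in $[-\zeta,0]$. Every finite margin, and hence every finite order statistic, changes by at most $\zeta$.

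For sufficiently small $\zeta$, the set $Z$ occupies the same ranks as before, with $C\cap Z$ first. Up to $o(N)$ exceptions, $C\cap Z$ therefore occupies the first $\rho N$ ranks. The loss at rank $r$ is decreasing and 1-Lipschitz, has slope $-w_{(r)}/2$ at zero, and has second derivative at most one. The change in $N\mathcal L_{\rm SOVR}$ is thus at most

$$
-\frac\zeta2\big(W_1-W_2-o(N)\big)+N\zeta^2 ,
$$

where the $o(N)$ term does not depend on $\zeta$. Since $W_1-W_2\ge(R-1)\lambda N/2$, far enough along the sequence this is negative for all small $\zeta$. That contradicts local minimality.

*Step 3: $|P_\kappa|=\rho N+o(N)$.* Suppose instead that $|P_\kappa|=o(N)$. The set $P_0$ occupies the first $|P_0|$ ranks in every consistent ranking. By Step 2, $P_0\setminus P_\kappa$ has total weight $W_1+o(N)$, and $V\setminus P_0$ has total weight $W_2+o(N)$.

Each $n\in P_0\setminus P_\kappa$ has force at least $w_n\sigma(-\kappa)$. Its flow goes to samples $n'$ with $-\kappa\le\mu_{n'}<0$, whose forces are at most $w_{n'}\sigma(\kappa)$. Therefore

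$$
W_1\sigma(-\kappa)\le W_2\sigma(\kappa)+o(N),
$$

that is, $W_1\le e^\kappa W_2+o(N)$. Since $W_2\ge\lambda N/2$ and $e^\kappa<R$, this contradicts (6). ∎
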